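# The Depth of In-Context Estimation by Averaging and Linear Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many architectures for in-context inference let the observations interact only through sums. Ahmed and Yang recently showed that sums suffice for smooth nonconvex estimation: one pooled search locates the parameter, and further pooled steps refine it. We determine how many pooling layers estimation requires when smoothness is dropped. For every model of Hellinger doubling dimension $D$, we construct a network that attains squared Hellinger risk $O(D/n)$ from $n$ observations. It has $O(D\log\log n)$ averaging layers, each pooling polylogarithmically many bits. This depth is optimal in both $D$ and $n$. We then determine the full tradeoff for a noisy threshold on the line. With $L$ layers that each pool $B$ bits, the minimax error is $n^{-1}+(nB)^{-(1-2^{-L})}$, up to logarithmic factors. The lower bound covers causal and bidirectional linear attention with arbitrary feedforward maps and positional encodings. Each added layer therefore improves the rate by a power of $n$, and at polylogarithmic width no fixed depth matches two layers of softmax attention.

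## 1 Introduction

An in-context estimator is a network that reads a sample and returns an estimate in one forward pass. Its cost depends largely on how its tokens exchange information. In DeepSets [23] and linear attention [13], they do so only by adding up feature vectors, so the cost is linear in the sample size. This bottleneck has been suspected of causing a loss of accuracy, for instance in neural processes [14].

Ahmed and Yang [1] gave a positive result for such networks. Their transformer estimates the parameters of an ODE by scoring a finite net of candidates and then running gradient descent near the best one. All of its query and key matrices are zero. Each attention layer is thus a plain average of features chosen in light of the earlier averages. Their refinement stage needs a smooth, locally strongly convex loss, which excludes even an unknown switching time.

Lower bounds are harder to obtain. The usual argument cuts the input into a few pieces and bounds the communication between them. This says little about independent observations, since the largest piece alone already yields an estimate at the optimal rate. Two questions remain: *Can repeated averaging attain the parametric rate in every finite-dimensional model, and at what depth? What is the best rate at a given depth when the feedforward maps are unrestricted?*

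We answer the first question in general. We answer the second for the noisy threshold model
$$
t\sim \mathrm{Unif}[0,1),\qquad \mathbb P\{y=f_\theta(t)\mid t\}=\tfrac34,\qquad y\in\{\pm1\},\qquad \theta\in[0,1], \tag{1}
$$
where $f_\theta(t)=1$ for $t\ge\theta$ and $f_\theta(t)=-1$ otherwise.

### 1.1 Main contributions

**1. A construction for every finite-dimensional model.** We replace the gradient stage of [1] by further searches in shrinking balls, and compress each search into a few averages. This attains risk $O(D/n)$ with $O(D\log\log n)$ layers, without differentiability or bounded likelihood ratios.

**2. A matching depth lower bound.** Some models of dimension at most $D$ need $\Omega(D\log\log n)$ layers, even if every token sees the messages of all other tokens.

**3. A depth hierarchy with exact exponents.** For (1), the optimal rates at polylogarithmic width are $n^{-1/2},n^{-3/4},n^{-7/8},\dots$ at depths $1,2,3,\dots$. We also find the dependence on width.

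**4. A separation from softmax attention.** Two softmax layers of constant dimension attain error $O(\log n/n)$ in (1). To match this, $L$ layers of linear attention need $n^{1/(2^L-1)}$ bits per layer, up to logarithmic factors.

### 1.2 Related work

Wagstaff et al. [21] and Zweig and Bruna [24] proved approximation lower bounds for one pooling layer. The latter name equivariant layers as a natural next case. Gatmiry et al. [10] obtained tight depth bounds for noiseless in-context regression, for networks without feedforward layers. Gabet et al. [9] separate softmax attention from stacks of linear attention layers, again without nonlinear token maps. Communication arguments do allow arbitrary token maps [19, 7, 22], but their hard inputs encode combinatorial tasks such as function composition. Raj and Reddy [18] study depth as a means of adaptive inference, and Le et al. [15] analyze how softmax attention is trained to learn thresholds. To our knowledge, no earlier work determines a minimax rate at every depth for pooling networks with unrestricted token maps.

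Our tools have several sources. Estimation by Hellinger nets is due to Le Cam [16] and Birgé [3], and our pairwise feature is that of Baraud and Birgé [2]. The lower bounds adapt round elimination [17] in its information-theoretic form. The same method shows that the median of a random-order stream needs order $\log\log n$ passes [6, 11]. The hard model in Theorem 2 nests the hide-and-seek problem of Shamir [20] across scales. Exponents of the form $1/(2^L-1)$ also occur in multi-round hypothesis selection [12]. The new step in Theorem 4 is to hide each informative observation behind the label noise of neighboring tokens, using commutativity of the sum.

**Organization.** Section 2 defines the problems and architectures, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendices.

## 2 Preliminaries and Problem Formulation

**Notation.** The letters $c,C$ denote positive universal constants, and $n\ge16$ throughout. We write $[N]=\{1,\dots,N\}$, $P\psi=\int\psi\,dP$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Balls are closed. A set is $\eta$-separated if its pairwise distances exceed $\eta$.

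### 2.1 Estimation problems

The context consists of i.i.d. observations $Z_1,\dots,Z_n$ from an unknown member $P$ of a known model $\mathcal P$. In general, the loss of an estimate $\widehat P$ is $H^2(\widehat P,P)$.

In model (1), the output may be any classifier $\widehat f:[0,1)\to\{\pm1\}$, and the loss is
$$
\ell(\widehat f,\theta)=\mathrm{Leb}\{t:\widehat f(t)\ne f_\theta(t)\}.
$$
This is twice the excess classification risk. It equals $|\widehat\theta-\theta|$ when $\widehat f=f_{\widehat\theta}$.

### 2.2 Network architectures

All token maps and output maps below are arbitrary measurable functions. Depth counts the layers in which tokens interact.

**Definition 1 (Pooling network).** A pooling network with $L$ layers and $B\ge1$ bits has, for each layer $r$, a commutative monoid $(M_r,+)$ with at most $2^B$ elements. Token $i$ starts in state $s_i^0=Z_i$. In layer $r$ it emits $m_i^r=\varphi_{r,i}(s_i^{r-1})\in M_r$, and its state becomes
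$$
s_i^r=\Big(s_i^{r-1},\ \sum_{j<i}m_j^r,\ \sum_{j>i}m_j^r\Big).
$$
The output is a function of the totals $S^r=\sum_jm_j^r$, $r\in[L]$.

This includes sum, mean and max pooling at finite precision. It also includes causal or bidirectional linear attention with exact accumulation, where the message is the outer product of a key feature and a value. With width $W$ and $p$-bit fixed-point entries, each head uses $O(W^2(p+\log n))$ bits. Dependence of $\varphi_{r,i}$ on $i$ allows positional encodings. A query placed after the context in a causal model receives only the totals, so its predictions define an admissible output $\widehat f$.

**Definition 2 (Averaging network).** In an averaging network, every token emits an integer vector $\varphi_r(Z_i,S^1,\dots,S^{r-1})\in[-T,T]^m$, using the same map. Such a layer uses $m\log_2(2nT+1)$ bits.

An averaging network is a pooling network, with addition modulo $2nT+1$. Like the transformer of [1], it needs only uniform attention.

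**Definition 3 (Broadcast network).** In each layer of a broadcast network, every token emits one of at most $2^B$ messages and appends all $n$ messages to its state. The output is a function of all messages.

Broadcast networks include pooling networks. They also include softmax transformers whose keys and values occupy $B$ bits per token and layer.

## 3 Theoretical results

### 3.1 Assumptions

**Assumption 1 (Finite dimension).** For some $D\ge1$ and every $\varepsilon>0$, each ball of radius $2\varepsilon$ in $(\mathcal P,H)$ is covered by $2^D$ balls of radius $\varepsilon$.

The assumption holds whenever $H(P_\theta,P_{\theta'})$ is comparable to a positive power of $\|\theta-\theta'\|$ on a Euclidean parameter set. In (1), $H^2=(2-\sqrt3)|\theta-\theta'|$, and one may take $D=2$.

### 3.2 Construction and optimal depth

**Theorem 1 (Averaging attains the parametric rate).** Under Assumption 1, there is an averaging network with
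$$
L\le CD\log\log n,\qquad B\le C\big(D\log^2n+2^{CD}\log n\big)
$$
whose output satisfies $\sup_{P\in\mathcal P}\mathbb E\,H^2(\widehat P,P)\le CD/n$.

Each layer searches a ball of radius $R$ around the current estimate. When $nR^2$ is large, the data are far more accurate than one comparison of candidates requires. We spend this surplus on superposing many comparisons in each average. One layer then reduces $nR^2$ to $(nR^2)^{1-1/(4D+4)}$. The next theorem shows that contraction of this form is the best possible in general.

**Theorem 2 (Depth lower bound).** For every integer $d\ge1$, there is a model satisfying Assumption 1 with $D=2d$ on which every broadcast network with $L\ge1$ layers and $B$ bits has
$$
\sup_{P\in\mathcal P}\mathbb E\,H^2(\widehat P,P)\ \ge\ \frac1{32}\big(2^{d+4}L^2Bn\big)^{-(1-\varrho^L)},\qquad \varrho=\frac d{d+1}.
$$

**Corollary 3 (Optimal depth).** Fix an integer $D\ge2$ and let $n\to\infty$. In the worst case over models satisfying Assumption 1, the depth needed to attain risk $(\log n)^{O(1)}/n$ with $(\log n)^{O(1)}$ bits is $\Theta(D\log\log n)$. The constants in $\Theta$ are universal, and the statement holds for all three network classes.

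### 3.3 The depth hierarchy for thresholds

The hard model in Theorem 2 has long observations. For pooling networks, a hierarchy already appears with one scalar covariate and one binary label. Let $\mathcal R(n,L,B)$ be the infimum of $\sup_\theta\mathbb E\,\ell(\widehat f,\theta)$ in model (1) over pooling networks with $L$ layers and $B$ bits.

**Theorem 4 (Rate at every depth and width).** For all $L\ge1$ and $B\ge\log_2(2n+1)$,
$$
\frac c{\log^2n}\ \le\ \frac{\mathcal R(n,L,B)}{n^{-1}+(nB)^{-(1-2^{-L})}}\ \le\ C\log^2n .
$$
The upper bound is attained by an averaging network.

In particular, with polylogarithmic $B$, reaching error $(\log n)^{O(1)}/n$ takes $(1+o(1))\log_2\log n$ layers.

**Proposition 5 (Softmax attention).** In model (1), a network with two single-head softmax layers, token-wise maps, and queries, keys and values of constant dimension and $O(\log n)$ bits has $\sup_\theta\mathbb E|\widehat\theta-\theta|\le C\log n/n$.

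**Remark 1 (Estimation and prediction).** Suppose that the query is appended to every token, as in [1]. Then one layer predicts with error $O(\log n/n)$, by taking the majority label within distance $C\log n/n$ of the query. A query independent of the data does not help to estimate $\theta$, so Theorem 4 still applies to estimation. In this model the two tasks therefore need different depths.

**Remark 2 (Precision).** Some bound on $B$ is necessary for any such lower bound. With unrestricted token maps, one sum of unbounded integers can encode an arbitrarily fine histogram of the data.

## 4 Discussion

Search and refinement by averages extends from smooth ODE models to all models of finite Hellinger dimension. The worst-case depth is of order $D\log\log n$, and a single threshold already displays a strict hierarchy.

Our upper bounds control depth and pooled bits. Unlike [1], they do not bound the size of the feedforward maps or the cost of pretraining. The lower bounds hold however those maps are chosen or trained. Theorem 4 uses commutativity, so it does not cover recurrences with input-dependent gates. Their rate for thresholds remains open, as do the exact logarithmic factors in Theorem 4.

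# Appendices

**Overview.** Appendix A collects standard tools. Appendix B proves Theorem 1, and Appendix C proves Theorem 2 and Corollary 3. Appendix D treats the threshold model and depends only on Appendix A.

## A Background Results

Iterating Assumption 1 shows that, for $\eta\le R$, an $\eta$-separated subset of a ball of radius $R$ has at most
$$
(4R/\eta)^D \tag{2}
$$
points. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [8]. We also use Bernstein's inequality [4]: if $|\psi|\le1$ and $P\psi^2\le v$, the sample mean of $\psi$ differs from $P\psi$ by more than $\tau$ with probability at most $2\exp\{-n\tau^2/(2v+4\tau/3)\}$.

**Lemma 6 (Pairwise features).** Let $Q,Q'$ have densities $q,q'$ with respect to $Q+Q'$. Put $\Delta=H(Q,Q')$ and $\psi=(\sqrt q-\sqrt{q'})/(\sqrt q+\sqrt{q'})$. Then $|\psi|\le1$ and $Q\psi-Q'\psi=\Delta^2$. For any $P$, with $h=H(P,Q)$,
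$$
P\psi^2\le(\Delta+h)^2,\qquad |P\psi-Q\psi|\le h(2\Delta+h).
$$
The same two bounds hold with $Q'$ in place of $Q$.

*Proof.* Pass to densities with respect to $P+Q+Q'$. We have $\psi(q-q')=(\sqrt q-\sqrt{q'})^2$ and $|\psi|\sqrt q\le|\sqrt q-\sqrt{q'}|$. Hence $\|\psi\sqrt q\|_2\le\Delta$ and $\|\psi\sqrt p\|_2\le\Delta+h$. Now apply Cauchy–Schwarz to $\int(\sqrt p-\sqrt q)\,\psi\,(\sqrt p+\sqrt q)$. ∎

**Lemma 7 (Masking).** Let $X_1,\dots,X_k$ be i.i.d. with law $Q$, and let $g=g(X_1,\dots,X_k)$ take at most $2^B$ values. Let $\mu$ be its law, and let $\mu_{v,x}$ be its law when $X_v$ is set to $x$. Then
$$
\sum_{v=1}^k\int \mathrm{KL}(\mu_{v,x}\|\mu)\,Q(dx)\le B .
$$

*Proof.* The sum equals $\sum_vI(g;X_v)$. By independence and the chain rule for mutual information [5], it is at most $I(g;X_1,\dots,X_k)\le B\log2$. ∎

## B Proofs for the Averaging Construction

**Lemma 8 (One search layer).** Let $R\le2$, $\kappa\ge2$, $\varepsilon=R/\kappa\ge n^{-1/2}$ and $K=(288\kappa)^{2D}$. Take either $A=1$, or $A=K$ provided $K\le4n$. There is an averaging layer that, given a center $P_0\in\mathcal P$, returns $P_1\in\mathcal P$ with $H(P_1,P_0)\le R$ and has the following property. For each $P\in\mathcal P$, outside an event of probability at most
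$$
2K\exp\{-c\,nR^2/(A^2\kappa^4)\},
$$
we have $H(P_1,P)\le\varepsilon$ simultaneously for all centers with $H(P_0,P)\le R$. The layer uses at most $CK\log n$ bits if $A=1$, and at most $CD\log^2n$ bits if $A=K$.

*Proof.* *Features.* Fix a maximal $(\varepsilon/24)$-separated set $\mathcal N\subset\mathcal P$, independently of the center. Let $\Psi$ be the vector of features from Lemma 6 for all pairs of points of $\mathcal N$ within distance $2R$ of $P_0$. By (2), it has at most $K$ coordinates.

Let $\mathcal U$ be the ball of radius $R$ around $P_0$. We claim that
$$
P',P''\in\mathcal U,\quad H(P',P'')>\varepsilon/2\quad\Longrightarrow\quad\|P'\Psi-P''\Psi\|_\infty\ge\varepsilon^2/10. \tag{3}
$$
Choose net points within $\varepsilon/24$ of $P'$ and $P''$. Their distance $\Delta$ exceeds $5\varepsilon/12$, so both approximation errors are at most $\Delta/10$. By Lemma 6, their feature separates $P'$ from $P''$ by at least $(1-2\cdot0.21)\Delta^2\ge\varepsilon^2/10$.

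*Compression.* Put $\tau=\varepsilon^2/(100A)$, and let $\mathcal N'$ be a maximal $(\tau/2)$-separated subset of $\mathcal U$. Since $\tau\ge1/(400n^2)$, we have $|\mathcal N'|\le n^{CD}$. We choose an integer matrix $\Pi$, with rows of $\ell_1$-norm at most $A$, such that
$$
\|\Pi v\|_\infty\ge\|v\|_\infty\quad\text{for all }v=P'\Psi-P''\Psi,\quad P',P''\in\mathcal N'. \tag{4}
$$
If $A=1$, take the identity. If $A=K$, take independent uniform sign vectors as rows. Conditioning on all signs except the one at the largest coordinate of $v$ shows that each row $s$ satisfies $|\langle s,v\rangle|\ge\|v\|_\infty$ with probability at least $1/2$. By a union bound, some matrix with $\lfloor2\log_2|\mathcal N'|\rfloor+1\le CD\log n$ rows satisfies (4).

*The layer.* Token $i$ rounds $\lceil1/\tau\rceil\Psi(Z_i)$ to an integer vector and emits its image under $\Pi$. The entries are bounded by $n^C$, which gives the bit counts. The total determines $\Pi\widehat F$, where $\widehat F$ is within $\tau$ of the sample mean of $\Psi$ in each coordinate. Return a minimizer $P_1\in\mathcal N'$ of $\|\Pi(\widehat F-P_1\Psi)\|_\infty$.

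*Accuracy.* Consider all pairs of points of $\mathcal N$ within $3R$ of $P$. There are at most $K$ of them, and their features have $P\psi^2\le81R^2$. Bernstein's inequality shows that all their sample means are within $\tau$ of their expectations, outside an event of the stated probability. These pairs include those used by every center with $H(P_0,P)\le R$.

For such a center, pick $P_*\in\mathcal N'$ with $H(P_*,P)\le\tau/2$. Then $\|P\Psi-P_*\Psi\|_\infty\le2H(P,P_*)\le\tau$, so $\|\Pi(\widehat F-P_*\Psi)\|_\infty\le3A\tau$. Minimality gives
$$
\|\Pi(P_1\Psi-P_*\Psi)\|_\infty\le6A\tau<\varepsilon^2/10 .
$$
By (4) and (3), $H(P_1,P_*)\le\varepsilon/2$. Hence $H(P_1,P)\le\varepsilon$. ∎

*Proof of Theorem 1.* Start from any $P_0\in\mathcal P$ with $R_0=2$. Apply Lemma 8 repeatedly, obtaining centers $P_r$ and radii $R_{r+1}=R_r/\kappa_r$. Each center is a function of the earlier totals. Write $u_r=nR_r^2\le4n$, and let $C_1,C_2$ be large universal constants.

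*First phase.* While $u_r\ge C_1^D$, take $\kappa_r=u_r^{1/(8D+8)}$ and $A=K$. For large $C_1$, we have $\kappa_r\ge2$ and $K\le288^{2D}u_r^{1/4}\le u_r$. Since $A^2\kappa_r^4=288^{4D}\sqrt{u_r}$, the exceptional probability is at most $\pi_r=2u_r\exp(-u_r^{1/4})$. Also $u_{r+1}=u_r^{1-1/(4D+4)}\ge1$. This phase therefore has at most $(4D+4)\log\log(4n)+1$ layers.

*Second phase.* Afterwards, while $u_r\ge C_2D$, take $\kappa_r=2$ and $A=1$. Now $K=576^{2D}$, so for large $C_2$ the exceptional probability is at most $\pi_r=2e^{-cu_r}$. Here $u_{r+1}=u_r/4\ge1$, and the phase has at most $CD$ layers.

*Risk.* If no exceptional event occurs, the final squared error is at most $C_2D/n$. If the first one occurs at step $r$, the final error is at most $R_r+\sum_{k\ge r}R_k\le3R_r$. Therefore
$$
n\,\mathbb E\,H^2(\widehat P,P)\le C_2D+9\sum_ru_r\pi_r .
$$
We have $u_r\pi_r\le C/u_r$, and the numbers $u_r\ge1$ decrease by a factor of at least $4$ at each step. The sum is thus bounded by a universal constant. ∎

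## C Proofs for the Depth Lower Bound

Let $q=2^d$ and $\theta\in[q]^{\mathbb N}$. An observation from $P_\theta$ consists of a *level* $j\ge1$, drawn with probability $2^{-j}$, and signs $(\xi_v)_{v\in[q]^j}$. The signs are independent and fair, except that $\xi_{(\theta_1,\dots,\theta_j)}=1$.

If two parameters fix different signs at level $j$, their conditional laws at that level have squared Hellinger distance $1$. So $H^2(P_\theta,P_{\theta'})=2^{-k}$, where $k$ is the length of the common prefix. Balls are cylinders, and halving the radius fixes at most two more symbols. Assumption 1 therefore holds with $D=2d$.

Give $\theta$ independent uniform symbols. For a fixed list of levels $\mathbf j$, let $p_L(\mathbf j,k)$ be the best probability with which an $L$-layer, $B$-bit broadcast network outputs $(\theta_1,\dots,\theta_k)$ from observations at those levels. The network may depend on $\mathbf j$. Randomness independent of the parameter and data cannot raise this probability, since we may condition on it. With no layers or no tokens, the probability is $q^{-k}$.

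**Lemma 9 (Removing a broadcast layer).** Let $0\le a\le k$. Let $\mathbf j'$ list the numbers $j_i-a$ for the $N'$ tokens with $j_i>a$. Then
$$
p_L(\mathbf j,k)\le p_{L-1}(\mathbf j',k-a)+\sqrt{BN'q^{-a}} .
$$

*Proof.* Write $\theta=(V,\theta')$ with $V\in[q]^a$. Call token $i$ deep if $j_i>a$, and shallow otherwise. Split the signs of a deep token into $q^a$ pieces according to the first $a$ symbols of their index. The piece $X_i$ indexed by $V$ is an observation at level $j_i-a$ with parameter $\theta'$. Its density with respect to the law of fair signs is at most $2$. The other pieces are independent and fair. The laws of the shallow tokens depend only on $V$.

Apply Lemma 7 to the first message of each deep token, as a function of its pieces, and denote the laws by $\mu^i$ and $\mu^i_{v,x}$. The experiment can be generated in three steps.

1. Draw $\theta'$, the pieces $X_i$, the prefix $V$ and the shallow tokens.
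2. Draw the first messages of the deep tokens independently from $\mu^i_{V,X_i}$.
3. Draw the other pieces of each deep token conditionally on $V$, $X_i$ and its message.

Modify step 2 by using $\mu^i$ instead. In step 3, choose arbitrarily if the conditioning event has probability zero. Since $V$ is uniform and independent of the $X_i$, Lemma 7 bounds the divergence of the original experiment from the modified one by $2BN'q^{-a}$. Their total variation distance is therefore at most $\sqrt{BN'q^{-a}}$.

In the modified experiment, $V$, the shallow tokens and all first messages are jointly independent of $(\theta',(X_i))$. Treat them as shared randomness. Each deep token performs step 3 by itself, and every token can compute the later messages of the shallow tokens. Layers $2,\dots,L$ then form a randomized broadcast network on the inputs $X_i$. Deleting the first $a$ output symbols proves the claim. ∎

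*Proof of Theorem 2.* Put $\Lambda=2^{d+4}L^2B$ and $W_r=(n\Lambda)^{-(1-\varrho^r)}$. Then $W_0=1$ and $nW_r^{d+1}/W_{r-1}^d=1/\Lambda$. Let $w_r=2^{-k_r}$ be the power of two in $(W_r/2,W_r]$.

Apply Lemma 9 successively with $a=k_r-k_{r-1}$, starting from $k=k_L+2$. The expected number of tokens with level above $k_r$ is $nw_r$. Averaging over the levels and using Jensen's inequality, we find that the first $k_L+2$ symbols are recovered with probability at most
$$
q^{-2}+\sum_{r=1}^L\sqrt{Bnw_r(w_r/w_{r-1})^d}\ \le\ \tfrac14+L\sqrt{2^dB/\Lambda}\ =\ \tfrac12 .
$$
Any two parameters with $H^2(\widehat P,P_\theta)<w_L/8$ are at squared distance less than $w_L/2$, so they share their first $k_L+2$ symbols. An estimate this accurate would thus recover those symbols. The risk is therefore at least $w_L/16\ge W_L/32$. ∎

*Proof of Corollary 3.* Theorem 1 gives the upper bound. For the lower bound take $d=\lfloor D/2\rfloor$, and assume, as we may, that $L\le\log n$. The risk in Theorem 2 is at least $n^{\varrho^L}/(32n\Lambda)$, and $\Lambda$ is polylogarithmic. So $\varrho^L=O(\log\log n/\log n)$. Since $\log(1/\varrho)\le1/d$, this gives $L\ge(d-o(1))\log\log n$. ∎

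## D Proofs for the Threshold Model

### D.1 Removing a pooling layer

Let $\theta$ be uniform on $[0,1)$. Let $\beta_L(N,\varepsilon)$ be the supremum of $\mathbb P\{\ell(\widehat f,\theta)\le\varepsilon\}$ over $L$-layer, $B$-bit pooling networks on $N$ observations. Independent randomness again does not help. If $L=0$ or $N=0$, the output is constant. The parameters within loss $\varepsilon$ of a fixed classifier form a set of diameter at most $2\varepsilon$, so $\beta_0(N,\varepsilon)\le2\varepsilon$.

**Lemma 10.** Let $K\ge2$ be a power of two, and let $N'\sim\mathrm{Bin}(N,1/K)$. Then
$$
\beta_L(N,\varepsilon)\le\mathbb E\,\beta_{L-1}(N',K\varepsilon)+\sqrt{5B\Big(\frac{(1+\log_2K)N}{K^2}+\frac1K\Big)} .
$$

*Proof.* **Step 1: the inner problem.** Write $\theta=(J+\theta')/K$ and $t_i=(c_i+t_i')/K$, with $J,c_i\in\{0,\dots,K-1\}$ and $\theta',t_i'\in[0,1)$. Put $X_i=(t_i',y_i)$, and identify $Z_i$ with $(c_i,X_i)$. Let $Q$ be the uniform law on $[0,1)\times\{\pm1\}$.

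Call token $i$ *active* if $c_i=J$, and let $N'$ be the number of active tokens. Given $J$, $\theta'$ and all $c_i$, their values $X_i$ are i.i.d. from model (1) with parameter $\theta'$. This law has density at most $3/2$ with respect to $Q$.

For each inactive token, toss a fair coin to declare it *clean* or *noisy*. A clean token has $y_i=\operatorname{sign}(c_i-J)$ and uniform $t_i'$. A noisy token has $X_i\sim Q$. This reproduces model (1).

**Step 2: blocks.** Consider the dyadic intervals of positions $\{a2^h+1,\dots,(a+1)2^h\}$ with $2^h\le K$. Select those that are maximal subject to containing exactly one active token. Their intersections with $[N]$ are the *blocks*. Blocks are disjoint, and every active token lies in one.

Moving an active token within its block changes neither the selected family nor the probability of the configuration. So, given the selected family, the active position $V_b$ in each block $b$ is uniform on $b$. We claim that
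$$
\mathbb E\sum_b\frac1{|b|}\le\frac{(1+\log_2K)N}{K^2}+\frac1K. \tag{5}
$$
An interval of length $K$ with nonempty trace $b$ on $[N]$ is selected with probability at most $|b|/K$. There are at most $N/K+1$ such intervals, so they contribute at most $N/K^2+1/K$. A shorter interval is selected only if its trace $b$ and its sibling's trace $b'$ both contain an active token. This has probability at most $|b||b'|/K^2$. Each of the $\log_2K$ shorter lengths thus contributes at most $N/K^2$, proving (5).

**Step 3: masking.** Let $T_b$ consist of $V_b$ and the noisy tokens of block $b$, and put $k_b=|T_b|\le K$. Define
$$
g_b=\sum_{i\in T_b}\varphi_{1,i}(c_i,X_i).
$$
As a function of $(X_i)_{i\in T_b}$, this sum is determined by $T_b$ and $(c_i)_{i\in T_b}$. In particular, the function does not depend on which member of $T_b$ is active. Let $\mu^b$ and $\mu^b_{v,x}$ be its laws as in Lemma 7.

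Condition on the selected family and on $T_b$, but not on $J$. Every pair $(T,v)$ with $v\in T\subset b$ is an equally likely value of $(T_b,V_b)$, so $V_b$ is uniform on $T_b$. Consequently $(V_b,(c_i)_{i\in T_b})$ is uniform on the pairs $(v,c)$ for which $c_v$ differs from all other coordinates of $c$. These form a fraction $(1-1/K)^{k_b-1}\ge1/e$ of all pairs.

Under the uniform law on all pairs, Lemma 7 bounds the mean of $\int\mathrm{KL}(\mu^b_{v,x}\|\mu^b)\,Q(dx)$ by $B/k_b$. Under our conditional law the bound is therefore $eB/k_b$. The density bound from Step 1 costs a further factor $3/2$. Finally, given the selected family, $k_b$ has law $1+\mathrm{Bin}(|b|-1,1/2)$, so the mean of $1/k_b$ is at most $2/|b|$. Thus
$$
\mathbb E\sum_b\mathrm{KL}\big(\mu^b_{V_b,X_{V_b}}\,\big\|\,\mu^b\big)\le3eB\;\mathbb E\sum_b\frac1{|b|}. \tag{6}
$$

**Step 4: a modified experiment.** Let $\mathcal G$ record $J$, all $c_i$, all coins, and the values $X_i$ for $i\notin\bigcup_bT_b$. It is independent of $\theta'$. The experiment can be generated in three steps.

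1. Draw $\mathcal G$, then $\theta'$, and then the $N'$ active values.
2. Draw $g_b\sim\mu^b_{V_b,X_{V_b}}$, independently across blocks.
3. In each block, draw the remaining values in $T_b$ conditionally on $\mathcal G$, $X_{V_b}$ and $g_b$.

Modify the second step by drawing $g_b\sim\mu^b$. In the third, choose arbitrarily if the conditioning event has probability zero. By (5), (6), Pinsker's inequality and $3e/2<5$, the two experiments differ in total variation by at most the square root in the lemma. In the modified experiment, conditionally on $(\mathcal G,(g_b))$, the parameter $\theta'$ is uniform and the active values are $N'$ i.i.d. observations from model (1).

**Step 5: the shorter network.** Treat $(\mathcal G,(g_b))$ as shared randomness. If $N'=0$, it determines the output. Otherwise, cut $[N]$ into $N'$ consecutive segments, each containing one block. We build a network with one token for each segment, whose input is that segment's active value.

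This token uses private randomness to complete its own block, as in the third step above. It then knows every observation in its segment. By commutativity, the first-layer sum over any segment is its $g_b$ plus messages determined by $\mathcal G$. The token can therefore compute the states after layer 1 throughout its segment, with no communication. The total $S^1$ is also determined by the shared randomness.

In each later layer, the token emits the sum of its segment's messages. The prefix and suffix sums it receives allow it to update every state in the segment, and the totals are unchanged. This defines a randomized pooling network with $L-1$ layers and $B$ bits. In the unmodified experiment, the same procedure reproduces the original output $\widehat f$ exactly.

Let the new output be $t'\mapsto\widehat f((J+t')/K)$. Its loss for $\theta'$ is at most $K\ell(\widehat f,\theta)$. In the modified experiment, the probability that $\ell(\widehat f,\theta)\le\varepsilon$ is thus at most $\mathbb E\,\beta_{L-1}(N',K\varepsilon)$. Adding the total variation distance completes the proof. ∎

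### D.2 Proof of Theorem 4

**Lower bound.** The sample laws for $\theta=0$ and $\theta=1/(2n)$ differ in total variation by at most $1/4$. The two-point argument [8] gives $\mathcal R\ge c/n$. This suffices when $2^L\ge\log_2n$, because then $(nB)^{-(1-2^{-L})}\le2/n$. We may therefore assume $L^2\le C\log n$.

Put $\Lambda=160L^2B\log_2(16n)$ and $W_r=(n\Lambda)^{-(1-2^{-r})}$. Since $\Lambda\le CB\log^2n$, it is enough to prove $\mathcal R\ge cW_L$. In view of the bound $c/n$, we may assume $W_L\ge1/n$.

Let $w_r$ be the power of two in $(W_r/2,W_r]$, and let $K_r=w_{r-1}/w_r$. The identity $nW_r^2/W_{r-1}=1/\Lambda$ and the bound $nw_r\ge1/2$ give
$$
\frac{nw_{r-1}}{K_r^2}=\frac{nw_r^2}{w_{r-1}}\le\frac2\Lambda,\qquad \frac1{K_r}\le\frac4\Lambda,\qquad 2\le K_r\le2n .
$$
Apply Lemma 10 with $K_1,\dots,K_L$ in turn. Before the $r$th application, the sample size has law $\mathrm{Bin}(n,w_{r-1})$. By Jensen's inequality, the $r$th error term has mean at most $\sqrt{10B\log_2(16n)/\Lambda}=1/(4L)$. After the last application there are no layers, and the tolerance $w_L/8$ has become $1/8$. Hence
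$$
\beta_L(n,w_L/8)\le\tfrac14+\tfrac14 ,
$$
and $\mathcal R\ge w_L/16\ge W_L/32$.

**Upper bound.** Put $m=\lfloor B/\log_2(2n+1)\rfloor\ge1$ and $\lambda=\log n/n$. A *grid interval* is a nondegenerate subinterval of $[0,1]$ with endpoints in $n^{-1}\mathbb Z$. For such an interval $A$, let
$$
\widehat F(A)=\frac1n\sum_iy_i\mathbf 1\{t_i\in A\},\qquad F_\theta(A)=\mathbb E\widehat F(A)=\frac12\int_Af_\theta .
$$
By Bernstein's inequality and a union bound, there is $C_0\ge1$ such that, with probability at least $1-1/n$,
$$
|\widehat F(A)-F_\theta(A)|\le C_0\sqrt{h\lambda}\quad\text{whenever }h\ge\max(|A|,\lambda). \tag{7}
$$

Each layer starts from a grid interval $I$ of length $w$, initially $[0,1]$. Let $h$ be the least multiple of $1/n$ that is at least $\max(w/m,\,9C_0^2\lambda)$. Cut $I$ into at most $m$ bins of length $h$, the last possibly shorter. Pool the label sums of these bins, which takes at most $B$ bits. Call $\vartheta\in I$ feasible if $|\widehat F(A)-F_\vartheta(A)|\le C_0\sqrt{h\lambda}$ for every bin $A$. The next interval is a shortest grid interval containing all feasible points, or $I$ if there are none.

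On the event (7), $\theta$ stays feasible. If $\vartheta<\vartheta'$ are both feasible, every bin satisfies
$$
|A\cap[\vartheta,\vartheta')|=F_\vartheta(A)-F_{\vartheta'}(A)\le2C_0\sqrt{h\lambda}<h .
$$
So $[\vartheta,\vartheta')$ meets at most two bins and has length at most $4C_0\sqrt{h\lambda}$. The next interval thus has length at most $C_3\max(\sqrt{w\lambda/m},\lambda)$, for a universal $C_3\ge1$. By induction, the length after $L$ layers is at most
$$
C_3^2\max\big\{(\lambda/m)^{1-2^{-L}},\ \lambda\big\}.
$$
Output $f_\vartheta$ for any $\vartheta$ in the last interval. Since $\lambda/m\le C\log^2n/(nB)$ and the loss never exceeds $1$, the upper bound follows. ∎

### D.3 Proof of Proposition 5

Divide $[0,1)$ into $M=\lceil n/(C\log n)\rceil\le n$ equal cells, and put $a_i=\lfloor Mt_i\rfloor$. The claim is trivial if $M=1$. Otherwise, for large $C$, Bernstein's inequality gives the following with probability at least $1-1/n$. Every cell is occupied, and in every cell not containing $\theta$ the mean label is within $1/4$ of $f_\theta/2$. Work on this event, and let $\gamma=\lceil\log(100n^2)\rceil$.

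In the first layer, use queries $(a_j,1)$, keys $\gamma(2a_i,-a_i^2)$ and values $y_i$. The score is $\gamma a_j^2-\gamma(a_i-a_j)^2$. Token $j$ therefore weights its own cell uniformly and gives total weight at most $1/100$ to the other cells. The sign $\widehat y_j$ of its output equals $f_\theta(t_j)$ unless its cell contains $\theta$.

Set $a_i'=a_i$ if $\widehat y_i=1$, and $a_i'=M$ otherwise. Then $|\min_ia_i'-M\theta|\le1$. In the second layer, use query $1$, keys $-\gamma a_i'$ and values $a_i'$. The output is within $Mne^{-\gamma}\le1/100$ of $\min_ia_i'$. Dividing it by $M$ gives an estimate with error at most $2/M$. Rounding either attention output to accuracy $1/100$ does not affect these conclusions. The expected error is therefore at most $2/M+1/n\le C\log n/n$. ∎
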